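# Optimality-Preserving Translation of ω-Regular Objectives to Average Rewards in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Le, Wagner, Witzman, Rabinovich and Ong showed that an ω-regular objective on an unknown Markov decision process can be replaced by the limit-average reward of a finite reward machine, so that every reward-optimal policy is optimal for the objective. We prove that this remains true against an adversary. One finite machine, built without knowledge of the transition probabilities or their support, preserves values and near-optimal policies in all turn-based stochastic games with given states, actions and labels. We then determine how far such translations extend. If the machine cannot see the adversary's actions, as in robust MDPs, the translatable objectives are exactly those recognised by deterministic Büchi automata. If the players move simultaneously, they are exactly the obligation properties.

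## 1 Introduction

Linear temporal logic (LTL) and ω-regular languages describe what an agent should achieve in the long run, whereas most reinforcement learning (RL) algorithms maximise rewards. Alur et al. [2] asked whether such a specification can be turned into a limit-average reward machine whose optimal policies are optimal for the specification, whatever the transition probabilities. Le et al. [1] answered this positively for Markov decision processes (MDPs).

Many environments also contain an adversary, such as another agent or a worst-case model error. Stochastic parity games can be reduced to reward or reachability games. However, the reductions we know of take the whole game as input [4], use the least positive transition probability [7], or have a parameter that must be small enough for the unknown game [5, 6].

The construction of [1] does not address this setting. It records the transitions seen so far and rewards the agent for staying in an accepting end component of the recorded graph. This works because the agent can only keep its reward by repeating the relevant actions, which eventually exposes every missing transition. An adversary can show part of the effect of an action and then stop using it. It can also decide which component the run ends in.

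### Contributions

1. Our main result (Theorem 9) is an optimality-preserving translation from all ω-regular objectives to limit-average reward machines for **turn-based stochastic games**. It has no parameter, uses only the rewards 0 and 1, and preserves ε-optimality for every ε ≥ 0. The main theorem of [1] follows by giving the adversary one action.

2. We characterise the translatable ω-regular objectives in each of the following settings (Theorem 11). The impossibility results hold for finite machines of any size with arbitrary real rewards, and assume only that exactly optimal policies are preserved.

| | Machine sees the adversary's actions | Machine does not see them |
|---|---|---|
| Turn-based | all | recurrence (deterministic Büchi) |
| Concurrent | obligation | obligation |

3. For a fixed objective, $N$ states and at most $k\ge2$ actions per player, our machine has $k^{O(N)}$ states. Its guarantee requires $k^{N-2}$ states in the worst case (Proposition 12).

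**Outline.** Section 2 fixes the model and Section 3 states the negative results. Section 4 treats Büchi objectives and develops the tools for the main result in Section 5. Section 6 draws a consequence for learning, and Section 7 discusses related work. The appendices prove the negative results and the size lower bound.

## 2 Background

An *arena* consists of a finite set $S$ of states, an initial state $s_0$, finite sets $A$ and $B$ of actions with non-empty available subsets $A(s)$ and $B(s)$, and a labelling $\lambda:S\times A\times S\to\Sigma$ into a finite alphabet. A *game* on the arena adds transition probabilities $P(s'\mid s,a,b)$.

At time $t$ the *agent* picks $a_t\in A(s_t)$, the *opponent* picks $b_t\in B(s_t)$, and $s_{t+1}$ is drawn from $P(\cdot\mid s_t,a_t,b_t)$. Play is *turn-based* if the opponent sees $a_t$ before picking $b_t$, and *concurrent* otherwise. Games in which each state belongs to one player are turn-based games in this sense. MDPs are the case $|B|=1$. Policies $\pi$ of the agent and $\tau$ of the opponent may randomise and depend on the entire past.

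A *reward machine* $\mathcal R$ is a finite deterministic automaton that reads the tuples $(s_t,a_t,b_t,s_{t+1})$ and outputs real rewards $r_t$. It is *blind* if its updates and outputs ignore $b_t$. For an ω-regular language $L\subseteq\Sigma^\omega$, put

$$J_L(\pi,\tau)=\mathbb P_{\pi,\tau}[\text{the label sequence is in }L],\qquad J_{\mathcal R}(\pi,\tau)=\liminf_{t\to\infty}\mathbb E_{\pi,\tau}\Big[\frac1t\sum_{i<t}r_i\Big].$$

For either objective, write $J(\pi)=\inf_\tau J(\pi,\tau)$ and $\mathrm{val}=\sup_\pi J(\pi)$. A policy is *ε-optimal* if $J(\pi)\ge\mathrm{val}-\varepsilon$, and *optimal* if this holds with $\varepsilon=0$.

**Definition 1.** Fix an arena and a mode of play. A machine $\mathcal R$ is *optimality preserving* for $L$ if, for every $P$, every $J_{\mathcal R}$-optimal policy is $J_L$-optimal. It is *value preserving* if its rewards lie in $[0,1]$ and, for every $P$,

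$$J_{\mathcal R}(\pi)\le J_L(\pi)\ \text{ for all }\pi,\qquad \mathrm{val}_{\mathcal R}=\mathrm{val}_L .$$

The language $L$ is *translatable* if every arena has an optimality-preserving machine for it.

For MDPs the first notion is that of [1, 2]. Under a value-preserving machine, every ε-optimal policy for $\mathcal R$ is ε-optimal for $L$. In particular, such a machine is optimality preserving.

**Automata.** From an LTL formula or a Rabin automaton one can compute an equivalent deterministic parity automaton (DPA) $(Q,q_0,\delta,c)$ with priorities $c:Q\to\mathbb N$. It accepts if the largest priority seen infinitely often is even. A deterministic Büchi automaton is a DPA with priorities in $\{1,2\}$.

Following [9], $L$ is a *recurrence* property if a deterministic Büchi automaton recognises it. It is an *obligation* property if both $L$ and its complement are recurrence properties. For example, $\Box\Diamond g$ is a recurrence property but not an obligation, and $\Diamond\Box g$ is not a recurrence property.

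A *loop* of a DPA is the set of states on a reachable non-empty closed path. It is *accepting* if its largest priority is even. Landweber's theorem [8] states that a DPA recognises a recurrence property if and only if every loop containing an accepting loop is accepting.

**The product game.** Put $V=S\times Q$ and $n=|V|$. A run determines product states $v_t=(s_t,q_t)$, where $q_{t+1}=\delta(q_t,\lambda(s_t,a_t,s_{t+1}))$. They inherit the priorities of $Q$. Let $\mathrm{Inf}$ be the set of product states visited infinitely often.

A policy is *positional* if its action is a function of $v_t$. A run is *fair* if all its transitions have positive probability and, whenever $(v,a,b)$ occurs infinitely often, each successor of positive probability follows it infinitely often. We use two standard facts.

- **(F1)** Under any pair of policies, almost every run is fair [10].
- **(F2)** In a finite turn-based stochastic parity game, the agent has a deterministic memoryless optimal policy [3]. Hence, in turn-based play, some positional policy is $J_L$-optimal.

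## 3 Negative Results

Consider the objective $\Diamond\Box g$ and a state where the opponent has two actions. The first gives a self-loop satisfying $g$. The second usually gives a loop violating $g$, but with small probability leads to a sink where $g$ holds forever. The objective is met almost surely, whatever the opponent does.

By using the second action finitely often, however, the opponent can imitate a Markov chain that picks between the two loops at random. In that chain the objective fails almost surely, and a blind machine cannot tell the two situations apart. This obstruction occurs for every language outside the recurrence class.

**Proposition 2.** *If an ω-regular language is translatable by blind machines in turn-based play, then it is a recurrence property.*

In concurrent play, seeing the opponent's actions does not help.

**Proposition 3.** *If an ω-regular language is translatable in concurrent play, then it is an obligation property.*

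The main step for Proposition 3 is that a concurrent translation cannot penalise either player. On a suitable arena, every run ending in a winning sink must receive the same limit-average reward, and likewise for a losing sink. Both propositions are proved in Appendix A. The turn-based constructions below rely on penalties.

## 4 Warm-Up: Büchi Objectives and a Hidden Opponent

In Sections 4 to 6, play is turn-based unless stated otherwise. Fix an arena and a DPA for $L$. Section 4.1 applies to arbitrary priorities.

### 4.1 Renewals and Traps

A player is *consistent* on a time interval if, within that interval, it always takes the same action at the same product state. A player is consistent on a run if it is consistent on $[0,\infty)$.

**Definition 4.** Time $0$ is the only *0-renewal*. Inductively, let $t_j(t)$ be the last $j$-renewal at or before $t$. Call $t$ a *$(j+1)$-renewal* if

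$$v_t\notin\{v_i: t_j(t)\le i<t\}.$$

Thus a 1-renewal is a first visit to a state, and a 2-renewal is a first visit since the last 1-renewal. Every $j$-renewal is a $(j+1)$-renewal. At most $n$ of the $(j+1)$-renewals share the same last $j$-renewal, so a run has at most $n^j$ $j$-renewals. Write $T_j$ for the last one. Then $T_1\le T_2\le T_3<\infty$.

**Definition 5.** Fix a game, and let $\kappa$ assign available agent actions to some product states. A *κ-trap* consists of a non-empty set $C\subseteq\operatorname{dom}\kappa$ and available opponent actions $\beta(v)$ for $v\in C$, such that:

- under the actions $(\kappa(v),\beta(v))$, the set $C$ is closed and strongly connected;
- the largest priority in $C$ is odd.

Traps depend on the unknown $P$ and are used only in the analysis. They are the opponent's version of the accepting simple end components of [1].

**Lemma 6.** *Consider a fair rejected run on which the agent is consistent, and let $\kappa(v)$ be its action at each visited state $v$. Then some state of $\mathrm{Inf}$ lies in a κ-trap.*

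*Proof.* For $v\in\mathrm{Inf}$, let $B_v$ be the set of opponent actions used infinitely often at $v$. By fairness, all successors of $(v,\kappa(v),b)$ with $b\in B_v$ lie in $\mathrm{Inf}$. A tail of the run uses only these transitions, so they make $\mathrm{Inf}$ strongly connected.

Let $v^*\in\mathrm{Inf}$ have the largest priority, which is odd. For $v\ne v^*$, choose $\beta(v)\in B_v$ to start a shortest path to $v^*$ in this graph. Choose $\beta(v^*)\in B_{v^*}$ arbitrarily. Under $(\kappa,\beta)$ every state of $\mathrm{Inf}$ can reach $v^*$. Hence the states reachable from $v^*$ form a trap. ∎

The next lemma explains the role of 2-renewals: they include the first moment at which the opponent can use a trap.

**Lemma 7.** *For all policies $\pi,\tau$ there are an opponent policy $\tau'$ and a random time $\theta\le\infty$ with the following properties.*

1. *$\mathbb P_{\pi,\tau'}[\theta=\infty\text{ and the agent is consistent}]\le J_L(\pi,\tau)$.*
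2. *Almost surely under $(\pi,\tau')$, if $\theta<\infty$ and the agent is consistent, then $\theta\le T_2$, the opponent is consistent on $[\theta,\infty)$, and $\{v_t:t\ge\theta\}$ equals $\mathrm{Inf}$ and has odd largest priority.*

*Proof.* Let $\kappa_t$ map each of $v_0,\dots,v_t$ to the action the agent took on its first visit there. Let $\theta$ be the first $t$ such that $v_t$ lies in a $\kappa_t$-trap. Since the opponent sees $a_t$, it knows whether $\theta=t$ when it picks $b_t$.

The policy $\tau'$ follows $\tau$ before $\theta$. At time $\theta$ it selects a $\kappa_\theta$-trap $(C,\beta)$ containing $v_\theta$. From then on it plays $\beta$ in $C$, and arbitrarily outside $C$.

1. Suppose a run is fair and rejected, and the agent is consistent on it. By Lemma 6, $v_t$ lies in a $\kappa_t$-trap for some $t\ge T_1$, so $\theta<\infty$. By (F1), the probability in question is therefore at most $\mathbb P_{\pi,\tau'}[\theta=\infty\text{ and the run is accepted}]$. This probability is unchanged when $\tau'$ is replaced by $\tau$, because the two agree before $\theta$.

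2. We have $\kappa_i=\kappa_\theta$ whenever $t_1(\theta)\le i\le\theta$. If $v_i=v_\theta$ for such an $i<\theta$, then $v_i$ lies in a $\kappa_i$-trap, contradicting the minimality of $\theta$. So $\theta$ is a 2-renewal, and $\theta\le T_2$. If the agent is consistent, a fair run stays in $C$ from time $\theta$ and visits each state of $C$ infinitely often. The remaining claims follow. ∎

### 4.2 Reward Machine and Correctness

Suppose the priorities are in $\{1,2\}$. Set $r_t=1$ if the agent is consistent on $[0,t]$ and priority 2 occurs among $v_{t_2(t)},\dots,v_t$. Otherwise set $r_t=0$.

A finite blind machine computes these rewards. It stores the automaton state, the visited states with the agent's first actions at them, the states visited since the last 1-renewal, and one bit for each of the two conditions.

**Theorem 8.** *For a deterministic Büchi objective, this blind machine is value preserving in turn-based play.*

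*Proof.* On every run the rewards are eventually constant. Call their final value $r_\infty$. By bounded convergence, $J_{\mathcal R}(\pi,\tau)=\mathbb P_{\pi,\tau}[r_\infty=1]$.

Given $\pi,\tau$, take $\tau'$ and $\theta$ from Lemma 7. If the agent is inconsistent, then $r_\infty=0$. If it is consistent and $\theta<\infty$, then almost surely priority 2 does not occur from $T_2$ on, and again $r_\infty=0$. So $J_{\mathcal R}(\pi,\tau')\le J_L(\pi,\tau)$, which gives $J_{\mathcal R}(\pi)\le J_L(\pi)$.

If $\pi$ is positional, the agent is consistent and every accepted run has $r_\infty=1$. Thus $J_{\mathcal R}(\pi)\ge J_L(\pi)$. By (F2), the values agree. ∎

**Remark.** In an $(s,a)$-rectangular robust MDP with polytopic uncertainty sets [13], the opponent's actions are the vertices of the polytopes. The machine above does not depend on $B$, so it works for all such uncertainty sets at once. It makes no difference if the agent, too, cannot see the opponent's actions. Positional policies do not use them, and in the proof of Proposition 2 the agent's only choice precedes all choices of the opponent.

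## 5 Main Result

**Theorem 9.** *From an arena and a DPA for $L$ one can compute a reward machine $\mathcal R$ with rewards in $\{0,1\}$ that is value preserving in turn-based play. It has at most*

$$4|Q|^2\big(1+|A|(|B|+2)\big)^{|S||Q|}$$

*states, and each update takes time polynomial in the arena and the DPA. Moreover, $J_{\mathcal R}(\pi)=J_L(\pi)$ for every $P$ and every positional policy $\pi$.*

The machine requires the agent to be consistent from the start. It requires the opponent to be consistent only since the last 2-renewal. If both comply, it judges the run by the priorities seen since the last 3-renewal. Formally, the first applicable line defines the reward:

$$r_t=\begin{cases}0&\text{if the agent is inconsistent on }[0,t],\\ 1&\text{if the opponent is inconsistent on }[t_2(t),t],\\ 1&\text{if }\max\{c(v_i):t_3(t)\le i\le t\}\text{ is even},\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

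After $T_3$ the left endpoints of these intervals are fixed. An inconsistency then persists, and the maximum can only grow. So the rewards again have a final value $r_\infty$, and $J_{\mathcal R}(\pi,\tau)=\mathbb P_{\pi,\tau}[r_\infty=1]$.

**Lemma 10.** *In every turn-based game on the arena:*

1. *for all $\pi,\tau$ there is $\tau'$ with $J_{\mathcal R}(\pi,\tau')\le J_L(\pi,\tau)$;*
2. *for positional $\pi$ and all $\tau$, we have $J_{\mathcal R}(\pi,\tau)\ge J_L(\pi,\tau)$.*

*Proof.* 1. Take $\tau'$ and $\theta$ from Lemma 7. Suppose the agent is consistent and $\theta<\infty$. Almost surely $\theta\le T_2\le T_3$, and the opponent is consistent on $[T_2,\infty)$. Also

$$\mathrm{Inf}\subseteq\{v_t:t\ge T_3\}\subseteq\{v_t:t\ge\theta\}=\mathrm{Inf},$$

and this set has odd largest priority. So $r_\infty=0$. Up to a null set, $r_\infty=1$ therefore requires a consistent agent and $\theta=\infty$. Now apply Lemma 7(1).

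2. Consider a fair accepted run on which the agent is consistent. By (F1), it suffices to show that $r_\infty=1$. If the opponent is inconsistent on $[T_2,\infty)$, the second line of (1) gives this.

Otherwise, from $T_2$ on, a single pair of actions is used at each $v\in\mathrm{Inf}$. This pair is used infinitely often, so by fairness all its successors lie in $\mathrm{Inf}$. Let $t^*$ be the first time $t\ge T_2$ with $v_t\in\mathrm{Inf}$. The run stays in $\mathrm{Inf}$ from $t^*$ on.

The state $v_{t^*}$ does not occur during $[T_2,t^*)$, so $t^*$ is a 3-renewal. Hence $T_3\ge t^*$ and $\{v_t:t\ge T_3\}=\mathrm{Inf}$. Since the run is accepted, the third line of (1) gives $r_\infty=1$. ∎

*Proof of Theorem 9.* Taking infima in Lemma 10 gives $J_{\mathcal R}(\pi)\le J_L(\pi)$ for all $\pi$, with equality for positional $\pi$. By (F2), $\mathrm{val}_{\mathcal R}=\mathrm{val}_L$.

It remains to implement (1). The machine stores:

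- the automaton state $q$ and a priority $\mathit{top}$;
- sets $X_3\subseteq X_2\subseteq X_1\subseteq V$, initially empty;
- maps $\kappa:X_1\to A$ and $\beta:X_3\to B$;
- one flag per player, initially lowered.

On reading $(s,a,b,s')$ it puts $v=(s,q)$ and performs these steps in order.

1. If $v\notin X_1$, add $v$ to $X_1$, set $\kappa(v)=a$, and empty $X_2$.
2. If $v\notin X_2$, add $v$ to $X_2$, empty $X_3$, and lower the opponent's flag.
3. If $v\notin X_3$, add $v$ to $X_3$, and set $\beta(v)=b$ and $\mathit{top}=c(q)$.
4. Raise the agent's flag if $a\ne\kappa(v)$, and the opponent's flag if $b\ne\beta(v)$. Set $\mathit{top}=\max(\mathit{top},c(q))$.
5. Output the reward (1), reading the inconsistencies from the flags and the maximum from $\mathit{top}$. Update $q$.

By induction on $t$, the test in step $j\le3$ succeeds exactly at $j$-renewals, and after time $t$ we have $X_j=\{v_i:t_{j-1}(t)\le i\le t\}$. The maps record the first actions at each state during $[0,t]$ and $[t_2(t),t]$ respectively. The flags and $\mathit{top}$ thus have their intended meanings.

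Each $v$ is outside $X_1$, in $X_1\setminus X_2$, in $X_2\setminus X_3$, or in $X_3$. With its stored actions, this gives at most $1+2|A|+|A||B|$ possibilities. The other components contribute a factor of at most $4|Q|^2$. ∎

The machine stores no transition graph and computes no end components. Combining it with the earlier results gives the classification.

**Theorem 11.** *Let $L$ be ω-regular.*

1. *In turn-based play, $L$ is translatable.*
2. *In turn-based play, $L$ is translatable by blind machines if and only if it is a recurrence property.*
3. *In concurrent play, $L$ is translatable if and only if it is an obligation property. The same holds for blind machines.*

*In all positive cases the machines can be chosen value preserving.*

*Proof.* Part 1 is Theorem 9, and part 2 combines Theorem 8 with Proposition 2. Necessity in part 3 is Proposition 3.

For sufficiency, apply Landweber's theorem to $L$ and to its complement. It shows that the loops within one strongly connected component of a DPA are all accepting or all rejecting. Track the DPA and give reward 1 when its state lies on an accepting loop, and 0 otherwise. On every run, the rewards of this blind machine eventually equal the indicator of acceptance. ∎

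The exponential dependence on the opponent's choices in Theorem 9 is necessary, even when the agent has no choices. Appendix B proves the following.

**Proposition 12.** *For all $N\ge3$ and $k\ge2$ there is an arena with $|S|=N$, $|A|=1$ and $|B|=k$ on which every value-preserving machine for $\Diamond\Box g$ has at least $k^{N-2}$ states.*

## 6 Convergence for ω-Regular Objectives in Games

The learning scheme of [1] solves a sequence of discounted problems. Theorem 9 lets it be used in games. Let $\mathcal G\otimes\mathcal R$ be the finite game on pairs of a game state and a state of our machine. A generative model for $\mathcal G$ gives one for $\mathcal G\otimes\mathcal R$, so learning algorithms for discounted turn-based games, such as [19], apply to it.

**Corollary 13.** *Let $\gamma_i\nearrow1$, $\varepsilon_i\to0$ and $\sum_i\delta_i<\infty$. Suppose each $\pi_i$ is a deterministic memoryless policy of $\mathcal G\otimes\mathcal R$ that, with probability at least $1-\delta_i$, is $\varepsilon_i$-optimal for the $\gamma_i$-discounted reward. Then almost surely $\pi_i$ is $J_L$-optimal for all large $i$.*

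*Proof.* There are finitely many deterministic memoryless policies. Against each such $\pi$, the opponent faces a finite MDP. So $(1-\gamma)$ times the worst-case discounted reward of $\pi$ tends to $J_{\mathcal R}(\pi)$ as $\gamma\to1$ [18]. By (F2) and Theorem 9, one of these policies attains $\mathrm{val}_{\mathcal R}$.

By the Borel–Cantelli lemma, almost surely all but finitely many $\pi_i$ are $\varepsilon_i$-optimal. Then $J_{\mathcal R}(\pi_i)\to\mathrm{val}_{\mathcal R}$. This sequence takes finitely many values, so it eventually equals its limit. Theorem 9 completes the proof. ∎

## 7 Related Work and Conclusion

The closest work is Le et al. [1]. We take four ideas from it: penalising deviations with a flag, clearing a flag upon a discovery, using end components with one action per state, and redirecting a policy when it reaches such a component. The new ingredients in our construction are the nested renewals and the different intervals on which the two players must be consistent. The innermost test in (1) is a form of the candidate-component monitors for unknown Markov chains [11, 12].

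Alur et al. [2] introduced optimality-preserving translations and gave them for reachability and safety. The positive half of Theorem 11(3) is a routine extension of their construction. They also ruled out machines for $\Box\Diamond g$ that read only labels and are independent of the arena. Our negative proofs borrow their comparison of cycle averages with a lottery, but allow the machine to depend on the arena and to read its states. The concurrent proof also uses the hide-or-run game [16] and a variant of the Big Match [17].

For games, Chatterjee and Henzinger [4] give a polynomial-time Turing reduction from parity to mean-payoff objectives. Berthon et al. [7] give a direct reduction to reachability that uses the least transition probability. Hahn et al. [5] and Bozkurt et al. [6] give model-free reductions that become correct as a parameter tends to zero. These reductions are much smaller than ours, but do not provide one reward machine that is correct for all probabilities. Kazemi et al. [14] translate absolute liveness properties to average rewards in communicating MDPs. Asadi et al. [13] solve parity objectives in robust MDPs with known uncertainty sets.

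**Conclusion.** Finite reward machines can express every ω-regular objective against a turn-based opponent without any knowledge of the dynamics. Hiding the opponent's actions from the machine restricts this to recurrence properties, and simultaneous moves restrict it to obligations.

**Limitations.** States and actions are finite, and states are fully observed. The guarantee concerns the agent: we do not claim that reward-optimal policies of the opponent are optimal for the complement of $L$. Proposition 12 concerns value-preserving machines only. Corollary 13 is asymptotic.

## A Supplementary Materials for Section 3

### A.1 A Test Arena

Let $K$ be $L$ or its complement, and suppose $K$ is not a recurrence property. By Landweber's theorem, a DPA for $K$ has an accepting loop inside a rejecting loop. Choose a word $w$ leading to a state of the smaller loop. Let $x$ and $y$ label closed paths from that state covering the smaller and the larger loop respectively. Taking powers, assume $|x|=|y|=d\ge2$. For $z_i\in\{x,y\}$,

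$$wz_1z_2\cdots\in K\iff z_i=y\text{ for only finitely many }i.\tag{2}$$

The test arena has five main states: $e_1$, $e_2$, a hub $h$, and sinks $\top,\bot$. An initial path spelling $w$ leads to $e_1$. Main states are joined by *links*, which are paths of $d$ transitions through fresh auxiliary states:

- Links spelling $x$ lead from $e_1$ to $e_2$, from $e_2$ to $h$, and from each of $e_1,e_2,h$ to each sink.
- Two links lead from $h$ to itself, one spelling $x$ and one spelling $y$.
- Each sink has one link to itself. These spell $x$ or $y$, chosen by (2) so that runs ending in $\top$ satisfy $L$ and runs ending in $\bot$ do not.

The agent chooses between *stop* and *continue* at $e_1$, and the opponent does so at $e_2$. The action sets at $h$ are specified later. There are no other choices, and transitions not mentioned are labelled arbitrarily.

We only consider games that follow these paths. A *round* is the traversal of one link, and its reward is the mean of its $d$ rewards. Counting rounds in place of steps does not change limit averages.

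A *hub game* $H$ assigns to each action pair at $h$ a distribution $H(\cdot\mid a,b)$ on the four outgoing links, denoted $x,y,\top,\bot$. It starts at $h$, with the machine in the state reached after both players continue.

Assume that $\mathcal R$ is optimality preserving on this arena. The following lemma holds in either mode of play.

**Lemma 14.** *After a positive affine rescaling of the rewards, every hub game $H$ satisfies the following.*

1. *If $\mathrm{val}_L(H)>0$, then $\mathrm{val}_{\mathcal R}(H)\ge\mathrm{val}_L(H)$.*
2. *If $\mathrm{val}_L(H)<1$, then $\mathrm{val}_{\mathcal R}(H)\le\mathrm{val}_L(H)$.*
3. *If $0<\mathrm{val}_L(H)<1$, then every reward-optimal policy of $H$ is $J_L$-optimal in $H$.*

*Proof.* Extend $H$ to the whole arena. Continuing leads from $e_1$ to $e_2$ and from $e_2$ to $h$. Stopping at $e_i$ leads to $\top$ with probability $p_i$, and to $\bot$ otherwise. The reward of stopping at $e_i$ is an affine function $\ell_i(p_i)$ that does not depend on $H$. The values of continuing at $e_1$ are

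$$\mu_L=\min\{p_2,\mathrm{val}_L(H)\},\qquad\mu_{\mathcal R}=\min\{\ell_2(p_2),\mathrm{val}_{\mathcal R}(H)\}.$$

Preservation of optimality gives two implications.

- (a) If $p_1<\mu_L$, then $\ell_1(p_1)<\mu_{\mathcal R}$. Otherwise stopping is reward-optimal but not $J_L$-optimal.
- (b) If $p_1>\mu_L$ and some policy guarantees reward at least $\mu_{\mathcal R}$ in $H$, then $\ell_1(p_1)>\mu_{\mathcal R}$. Otherwise continuing with that policy is reward-optimal but not $J_L$-optimal.

Let $H_z$ move at once to $\top$ with probability $z$ and to $\bot$ otherwise. This is a finite one-shot game, so it has a reward-optimal policy and (b) applies.

With $H_{1/2}$ and $p_2=1$, we obtain $\ell_1(0)<\mu_{\mathcal R}<\ell_1(1)$. Rescale so that $\ell_1(p)=p$.

With $H_1$ and $p_2\in(0,1)$, letting $p_1$ approach $p_2$ from both sides gives $\min\{\ell_2(p_2),\mathrm{val}_{\mathcal R}(H_1)\}=p_2$. Hence $\mathrm{val}_{\mathcal R}(H_1)\ge1$, and $\ell_2$ is also the identity.

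Now let $H$ be arbitrary. Part 1 follows from (a) with $p_2=1$. If part 2 fails, choose

$$\mathrm{val}_L(H)<p_1=p_2<\min\{1,\mathrm{val}_{\mathcal R}(H)\}.$$

Then $\mu_{\mathcal R}=p_2$, and some policy guarantees this much in $H$. So (b) gives $p_1>p_2$, a contradiction.

For part 3, take $p_1=0$ and $p_2=1$. By parts 1 and 2, continuing with a reward-optimal policy of $H$ is reward-optimal in the whole game. It is therefore $J_L$-optimal there, and hence in $H$. ∎

From now on the rewards are rescaled in this way.

**Lemma 15.** *Suppose a finite deterministic machine with real outputs reads words over $\{0,1\}$, and has limit-average output at least 1 on $\xi0^\omega$ for every finite word $\xi$. Then there is $D>0$ such that its total output on any word of length $t$ with $j$ ones is at least $t-D(j+1)$.*

*Proof.* Let the machine have $u$ states and outputs of absolute value at most $M$. Every reachable cycle reading only zeros has mean at least 1. Delete such cycles from the at most $j+1$ blocks of zeros until none is left. At most $u(j+1)$ letters remain in the word, so $D=u(M+1)$ works. ∎

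### A.2 Proof of Proposition 2

Suppose $L$ is not a recurrence property, and take $K=L$. At the hub, give the agent one action and the opponent two. Suppose $\mathcal R$ is blind and optimality preserving. The rewards in a hub game then depend only on the sequence of links. For $\xi\in\{x,y\}^*$, let $m(\xi)$ be the limit-average reward of $\xi x^\omega$.

Consider the hub game in which the first opponent action yields $x$, while the second yields $y$ with probability $1-\varepsilon$ and $\top$ with probability $\varepsilon>0$. Almost surely $y$ occurs finitely often, so $\mathrm{val}_L=1$. The opponent can produce $\xi x^\omega$ with probability at least $(1-\varepsilon)^{|\xi|}$. Since rewards are bounded, Lemma 14(1) gives

$$1\le\mathrm{val}_{\mathcal R}\le m(\xi)+O(|\xi|\varepsilon).$$

Letting $\varepsilon\to0$ shows that $m(\xi)\ge1$ for all $\xi$. Take $D$ from Lemma 15, reading $x$ as 0 and $y$ as 1.

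Now let both actions yield $y$ with probability $\varepsilon$ and $x$ otherwise, where $0<\varepsilon<1/D$. Then $\mathrm{val}_L=0$, whereas $\mathrm{val}_{\mathcal R}\ge1-D\varepsilon>0$. This contradicts Lemma 14(2). ∎

### A.3 Proof of Proposition 3

Suppose $L$ is not an obligation. Then $L$ or its complement is not a recurrence property; call that language $K$. Let play be concurrent, give both players the actions $\{0,1\}$ at the hub, and suppose $\mathcal R$ is optimality preserving.

**Lemma 16.** *Every run of a hub game that ends in $\top$ has limit-average reward 1. Every run that ends in $\bot$ has limit-average reward 0.*

*Proof.* A *history* is a finite sequence $\xi$ of triples $(a,b,o)$ with $o\in\{x,y\}$. We regard hub policies as functions of histories. For a run that reaches a sink, let $f$ be its limit-average reward. This is a bounded function of the triples up to absorption.

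Call $H$ *stopping* if each action pair gives positive probability to $x$, to $y$, and to the set $\{\top,\bot\}$. In such a game $J_{\mathcal R}(\pi,\tau)=\mathbb E_{\pi,\tau}[f]$. The absorption time has a geometric tail, uniformly in the policies and locally uniformly in $H$. Hence the expectation of $f$ from any history is continuous in $H$. Also, $J_{\mathcal R}(\pi)$ is continuous on the space of policies with its compact product topology. So a reward-optimal policy exists.

Fix $\alpha\in(0,1)$, and let $\pi_\alpha$ play action 1 with probability $\alpha$ after every history.

*Step 1: making $\pi_\alpha$ the only optimal policy.* Let $H$ be stopping and let $z\in(0,1)$. For small $\eta>0$, define $H_{z,\eta}$ by keeping the probabilities of $x$ and $y$ and setting

$$H_{z,\eta}(\top\mid a,b)=z\,H(\{\top,\bot\}\mid a,b)+\eta(-1)^b(\alpha-a).$$

The remaining probability goes to $\bot$. Summing over the rounds played at the hub gives

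$$J_L(\pi,\tau)=z+\eta\,\mathbb E_{\pi,\tau}\sum_t(-1)^{b_t}(\alpha-a_t).$$

The two actions of a round are independent given the history. So $\pi_\alpha$ obtains exactly $z$ against every $\tau$.

Against $\pi\ne\pi_\alpha$, let the opponent make the conditional expectation of each summand negative whenever possible, and toss a fair coin otherwise. A shortest history at which $\pi$ differs from $\pi_\alpha$ is reached with positive probability. Hence $J_L(\pi)<z$.

Thus $\pi_\alpha$ is the only $J_L$-optimal policy of $H_{z,\eta}$. By Lemma 14 and the existence shown above, it is also the unique reward-optimal policy, and $J_{\mathcal R}(\pi_\alpha)=z$.

*Step 2: the opponent is indifferent.* In $H_{z,\eta}$, let $W(\xi)$ be the infimum over $\tau$ of the expectation of $f$ when play continues from $\xi$ under $\pi_\alpha$. Define $W(\xi,b)$ likewise, with the opponent's next action fixed to $b$. Then $W(\xi)=\min_bW(\xi,b)$. Moreover, $W(\xi,b)$ is the average of $W(\xi(a,b,o))$ over $a$ and $o$, where $W=f$ after absorption.

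Suppose $W(\xi,b)>W(\xi,1-b)$. Change $\pi_\alpha$ slightly at the single history $\xi(0,b,x)$. This leaves $W(\xi,1-b)$ unchanged and, for a small enough change, preserves the strict inequality. So $W(\xi)$ is unchanged. By the recursion along the prefixes of $\xi$, the value of $W$ at the empty history is unchanged too. We have found a second reward-optimal policy, a contradiction.

Therefore $W(\xi,0)=W(\xi,1)$ for all $\xi$, and $W$ is a bounded martingale under $(\pi_\alpha,\tau)$ for every $\tau$. The expectation of $f$ from any history is thus independent of $\tau$. From the empty history it equals $z$.

*Step 3: identifying $f$.* Restrict to stopping games $H$ that never lead to $\bot$. Let $\eta\to0$ and then $z\to1$. By continuity, the expectation $M_\alpha(\xi)$ of $f$ from $\xi$ in $H$ under $\pi_\alpha$ is independent of $\tau$. It equals 1 at the empty history.

Taking the opponent who always plays 0 shows that $M_\alpha(\xi)$ does not depend on the distributions $H(\cdot\mid a,1)$. Taking the opponent who always plays 1 shows that it does not depend on the distributions $H(\cdot\mid a,0)$. So it does not depend on $H$ at all. For each $b$,

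$$M_\alpha(\xi)=\sum_a\pi_\alpha(a)\sum_{o\in\{x,y,\top\}}H(o\mid a,b)\,M_\alpha(\xi(a,b,o)),$$

where $M_\alpha=f$ after absorption. Each $H(\cdot\mid a,b)$ can be varied separately over an open simplex. This forces

$$M_\alpha(\xi(a,b,x))=M_\alpha(\xi(a,b,y))=f(\xi(a,b,\top)),\tag{3}$$

and hence

$$M_\alpha(\xi)=(1-\alpha)f(\xi(0,b,\top))+\alpha f(\xi(1,b,\top)).\tag{4}$$

If $M_\alpha(\xi)=1$ for all $\alpha$, then (4) gives $f(\xi(a,b,\top))=1$ for all $a,b$. By (3), $M_\alpha=1$ at every one-round extension of $\xi$. Induction on the length of $\xi$ proves the claim for $\top$. The claim for $\bot$ follows in the same way, using games that never lead to $\top$ and letting $z\to0$. ∎

We now finish the proof of Proposition 3. Give the agent payoff $r$ and the opponent payoff $1-r$ in a round with reward $r$. Call $\top$ the agent's sink and $\bot$ the opponent's. By Lemma 16, each player has limit-average payoff 1 in its own sink and 0 in the other.

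A player *secures* $z$ if it has a policy under which the liminf of its expected average payoff is at least $z$ against every policy of the other player. Lemma 14(1) and (2) imply:

> (∗) If one player can guarantee its objective in a hub game with probability arbitrarily close to 1, then the other cannot secure a positive payoff.

Call the player whose objective is $K$ the *guard*, with actions *wait* and *strike*. Call the other player the *runner*, with actions *hide* and *run*. Consider the following two hub games.

| Actions | $H'$ | $H''$ |
|---|---|---|
| wait, hide | $x$ | $x$ |
| wait, run | $y$ or the guard's sink, each with probability ½ | $y$ |
| strike, hide | the runner's sink | the runner's sink |
| strike, run | the runner's sink | the guard's sink |

Let $\xi$ be a finite sequence of runner actions. Let $m(\xi)$ be the guard's limit-average payoff when the guard always waits, the runner plays $\xi\,\mathit{hide}^\omega$, and no sink is reached.

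In $H'$, the guard wins almost surely by waiting, by (2). Suppose the runner plays $\xi\,\mathit{hide}^\omega$. Whatever the guard does, the guard's sink is avoided with probability at least $2^{-|\xi|}$. On that event the runner's limit-average payoff is 1 or $1-m(\xi)$, and otherwise it is 0. If $m(\xi)<1$, the runner therefore secures a positive payoff, contradicting (∗). So $m(\xi)\ge1$ for all $\xi$.

Apply Lemma 15 to the guard's payoffs while it waits, reading *hide* as 0 and *run* as 1, to obtain $D$. In a sink the machine enters a cycle whose mean is given by Lemma 16. It follows that in $H''$ the guard's total payoff over any initial segment is at least its total payoff in the following game, minus a fixed constant. A star means that the payoff is repeated forever.

| | hide | run |
|---|---|---|
| wait | $1$ | $1-D$ |
| strike | $0^*$ | $1^*$ |

For every discount factor $\gamma$, this game has normalised discounted value $z=1/(D+1)$. Indeed, with continuation value $z$ its one-step matrix is

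$$\begin{pmatrix}(1-\gamma)+\gamma z&(1-\gamma)(1-D)+\gamma z\\0&1\end{pmatrix}.$$

Running with probability $z$ makes both rows equal to $z$. Striking with odds $(1-\gamma)D:1$ makes both columns equal to $z$. So $z$ solves the fixed-point equation for the discounted value.

The Mertens–Neyman theorem [15] states that, in a finite zero-sum stochastic game, the maximiser can secure any number below the limit of the normalised discounted values as $\gamma\to1$. Thus the guard secures $z/2>0$ in this game, and hence in $H''$.

On the other hand, let the runner in $H''$ run independently with probability $\varepsilon>0$ in each round. If the guard never strikes, then $y$ almost surely occurs infinitely often and the runner wins. If the guard strikes, the play ends in the runner's sink with probability $1-\varepsilon$. The runner therefore guarantees its objective with probability at least $1-\varepsilon$. This contradicts (∗). ∎

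## B Supplementary Materials for Section 5

*Proof of Proposition 12.* Put $m=N-2$. The states are $h_1,\dots,h_{m+1}$ and $\top$, with initial state $h_1$. The opponent has $k$ actions at each of $h_1,\dots,h_m$, and there are no other choices. The proposition $g$ fails exactly on transitions leaving $h_{m+1}$. In all games below, $h_{m+1}$ leads to $h_1$ and $\top$ is absorbing. Let $\mathcal R$ be value preserving. We omit the agent's unique policy from the notation.

First let every action at $h_i$, $i\le m$, lead to $h_1$, $h_{i+1}$ and $\top$ with probability $1/3$ each. The value is 1. Under the uniformly random opponent, each run ending in $\top$ has positive probability. Since rewards are at most 1, each such run has limit-average reward 1.

For $\beta\in B^m$, define a game $G_\beta$ as follows. At $h_i$, action $\beta_i$ leads to $h_1$ and $h_{i+1}$ with probability $1/2$ each, and all other actions lead to $\top$. The policy $\tau_\beta$ that follows $\beta$ violates the objective almost surely, so $\mathrm{val}_{\mathcal R}=\mathrm{val}_L=0$.

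For any $\tau$, let $p_\tau$ be its probability of ever deviating from $\beta$. A deviation leads to $\top$ and rewards are non-negative, so $p_\tau\le J_{\mathcal R}(\tau)$. Coupling $\tau$ with $\tau_\beta$ until the first deviation gives

$$J_{\mathcal R}(\tau_\beta)\le J_{\mathcal R}(\tau)+p_\tau\le2J_{\mathcal R}(\tau).$$

Taking the infimum over $\tau$ shows that $J_{\mathcal R}(\tau_\beta)=0$. Under $\tau_\beta$, the pairs of a game state and a machine state form a finite Markov chain. It therefore has a reachable bottom component in which all rewards are 0. Choose a pair $(h_1,u_\beta)$ in this component.

Suppose $u_\beta=u_{\beta'}$ although $\beta_i\ne\beta'_i$. Consider the following game.

- At $h_j$ with $j\le m$ and $j\ne i$, every action leads to $h_1$ and $h_{j+1}$ with probability $1/2$ each.
- At $h_i$, action $\beta_i$ leads to $h_1$, $h_{i+1}$ and $\top$ with probability $1/3$ each. Every other action leads to $h_1$.

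Each visit to $h_{m+1}$ needs a new use of $\beta_i$ at $h_i$, so almost surely there are finitely many such visits. Thus $\mathrm{val}_L=1$.

By following $\beta$, the opponent reaches $(h_1,u_\beta)=(h_1,u_{\beta'})$ with positive probability. Let it switch to $\beta'$ there. Every subsequent transition is possible in $G_{\beta'}$ under $\tau_{\beta'}$, so all subsequent rewards are 0. Hence $\mathrm{val}_{\mathcal R}<1$, a contradiction. The $k^m$ machine states $u_\beta$ are therefore distinct. ∎
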